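# Hölder Calmness of Minimizing Sets at Typical Parameters: A Sharp Theorem of Sard Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a regularity condition on the constraints, growth of order $\kappa>1$ makes an argmin mapping Hölder calm of order $1/\kappa$, whether or not the minima are isolated. We ask for how many parameters this order can be the true one. We consider problems with $n$ variables and $d$ parameters, built from a $C^s$ map, $s>\kappa$, and a semialgebraic outer structure, at minimizers where the constraints satisfy a locally uniform error bound. For $1/\kappa<q<1$, we bound the Hausdorff dimension of the set of parameters at which growth of order $\kappa$ holds but $q$-order calmness fails. A single problem attains the bound for all $q$. In particular, every order below $s/(s+n(\kappa-1))$ holds for almost all parameters, while every order above both this number and $1/\kappa$ may fail for all parameters. For $C^\infty$ data, all orders $q<1$ hold outside a set of dimension at most $d-1$. Yet proper calmness may fail for every parameter, even under MFCQ and quadratic growth.

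**Keywords.** Parametric optimization, non-isolated minima, Hölder calmness, growth condition, Sard's theorem, Hausdorff dimension.

**2020 Mathematics Subject Classification.** 49J53, 90C31, 28A78, 14P10.

## 1 Introduction

Let $U:\mathbb R^n\times\mathbb R^d\to\mathbb R^p$ be a smooth map, $h:\mathbb R^p\to\mathbb R$ a locally Lipschitzian semialgebraic function, and $K\subset\mathbb R^p$ a closed semialgebraic set. Our subject is the family of problems

$$P(t):\quad f(x,t):=h(U(x,t))\to\min_x\quad\text{s.t.}\quad x\in M(t):=\{x\mid U(x,t)\in K\},\tag{1.1}$$

with $t\in\mathbb R^d$, optimal value $\varphi(t)$ and optimal set $\Psi(t)$. The map $U$ need not be semialgebraic or analytic. Thus (1.1) contains nonlinear, semidefinite, disjunctive and finite minimax programs with smooth data.

For $0<q\le1$, the mapping $\Psi$ is *$q$-order calm* at $(\bar t,\bar x)\in\operatorname{gph}\Psi$ if there are $\varepsilon,\varrho>0$ with

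$$\operatorname{dist}(y,\Psi(\bar t))\le\varrho\,\|t-\bar t\|^q\qquad\forall t\in B(\bar t,\varepsilon)\ \ \forall y\in\Psi(t)\cap B(\bar x,\varepsilon).\tag{1.2}$$

The case $q=1$ is *proper calmness*. Klatte and Kummer [11, Thm. 1] proved (1.2) with $q=1/\kappa$ whenever $M$ is calm and Lipschitz lower semicontinuous at $(\bar t,\bar x)$ and $f(\cdot,\bar t)$ grows with order $\kappa$ away from $\Psi(\bar t)$. Their emphasis is on non-isolated minima, as in the earlier results [10] and [1, Prop. 4.41]. Other conditions for Hölder calmness are given in [6, 12, 13].

These results concern one reference parameter. Suppose now that the growth condition holds for many parameters of a given smooth family. *For how many of them can calmness of an order $q>1/\kappa$ fail?*

Two situations are well understood. If $t$ consists of tilt and right-hand side perturbations, then for sufficiently smooth or semialgebraic data almost every problem is nondegenerate [15, 4]. Such perturbations destroy non-isolated minima. If all data are semialgebraic, the Sard and generic continuity theorems for tame multifunctions apply [9, 2]. Neither approach covers a prescribed smooth family in which degenerate, non-isolated minima persist for all $t$, and we know of no earlier answer in that case.

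We answer the question for $U\in C^s$, $s>\kappa$, under a locally uniform error bound for the constraints. For $1/\kappa<q<1$, put

$$u=u(q):=\frac{1/q-1}{\kappa-1}\in(0,1),\qquad D(q):=d-1+\min\Big\{1,\ \frac{n+1-u}{1+(s-1)u}\Big\}.\tag{1.3}$$

The exceptional parameters form a set of Hausdorff dimension at most $D(q)$, and this bound is attained in the class (1.1). Observe that

$$D(q)<d\iff su>n\iff q<q^*:=\frac{s}{s+n(\kappa-1)}.\tag{1.4}$$

Hence, for $s\le n$, the order in [11] may be exact at every parameter. For $s>n$ it improves almost everywhere, and the critical order $q^*$ rises from $1/\kappa$ to $1$ as $s$ goes from $n$ to $\infty$. Under quadratic growth, $q^*=s/(s+n)$. For $d=1$, $s>n$ and $q\downarrow1/\kappa$, the number $D(q)$ tends to $n/s$, the dimension bound for the critical values of a $C^s$ function on $\mathbb R^n$ [18].

The upper bound builds on Yomdin's method of replacing smooth data by Taylor polynomials [18, 19]. One polynomial per cube is too inaccurate for our purpose, so we let it vary semialgebraically with the parameter and iterate the resulting estimate. The examples adapt the nested cubes of Whitney's counterexample to Sard's theorem [16].

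Section 2 collects the tools. Section 3 proves the upper bound. Section 4 shows that it is attained and that proper calmness can fail everywhere for $C^\infty$ data.

## 2 Notation and Preliminaries

All spaces carry the maximum norm, so the closed balls $B(z,\rho)$ are cubes. The unit ball is $\mathbb B$, and $\dim$ means Hausdorff dimension. Throughout, $1<\kappa<s$. We write $s=k+\alpha$ with $k\in\mathbb N$ and $0<\alpha\le1$. A map is $C^s$ if it is $C^k$ with locally $\alpha$-Hölder $k$-th derivatives, and $\|\cdot\|_s$ is the global $C^{k,\alpha}$ norm. The letter $C$ denotes constants that may change from line to line.

We call $(\bar t,\bar x)\in\operatorname{gph}\Psi$ *$\kappa$-regular* if, for some $\beta,c,\varepsilon>0$,

$$\operatorname{dist}(x,M(t))\le\beta\operatorname{dist}(U(x,t),K)\qquad\forall x\in B(\bar x,\varepsilon)\ \ \forall t\in B(\bar t,\varepsilon),\tag{2.1}$$

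$$f(x,\bar t)\ge\varphi(\bar t)+c\operatorname{dist}^\kappa(x,\Psi(\bar t))\qquad\forall x\in M(\bar t)\cap B(\bar x,\varepsilon).\tag{2.2}$$

The constants may depend on the point, and growth is required only at $\bar t$. Condition (2.1) is known as Robinson stability [7]. For convex $K$ it follows from Robinson's constraint qualification, and for nonlinear programs from the Mangasarian–Fromovitz constraint qualification (MFCQ) [14], [1, Thm. 2.87]. The exceptional set is

$$E_q:=\{\bar t\mid \Psi\text{ is not }q\text{-order calm at some }\kappa\text{-regular point }(\bar t,\bar x)\}.$$

Since $U$ is locally Lipschitzian, (2.1) makes $M$ calm and Lipschitz lower semicontinuous at $(\bar t,\bar x)$. So [11, Thm. 1] gives $E_q=\emptyset$ for $q\le1/\kappa$.

A family of sets $A_a$, indexed by a real vector $a$, is *semialgebraic* if $\{(a,z)\mid z\in A_a\}$ is semialgebraic. Besides the Tarski–Seidenberg theorem, we use two facts.

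**(S1)** A multifunction with semialgebraic graph has a semialgebraic selection on its domain [3, Ch. 6].

**(S2)** For a semialgebraic family $A_a\subset\mathbb R^d$ there is a constant $C$, independent of $a$, such that
$$\operatorname{vol}(\operatorname{bd}A_a+\delta\mathbb B)\le C\delta\rho^{d-1}$$
whenever $A_a$ lies in a cube of radius $\rho$ and $0<\delta\le\rho$.

Fact (S2) follows from Wongkew's tube estimate [17], because $\operatorname{bd}A_a$ lies in the zero set of a nonzero polynomial of uniformly bounded degree.

The constraints are removed by the usual exact penalty. For $\Lambda\in\mathbb N$, let

$$H:=h+\Lambda\operatorname{dist}(\cdot,K),\qquad F:=H\circ U.\tag{2.3}$$

The function $H$ is semialgebraic and locally Lipschitzian.

**Lemma 1.** *Let $(\bar t,\bar x)$ be $\kappa$-regular. There are $\Lambda\in\mathbb N$ and $c',\varepsilon'>0$ such that*

*(i) $F(x,\bar t)\ge\varphi(\bar t)+c'\operatorname{dist}^\kappa(x,\Psi(\bar t))$ for all $x\in B(\bar x,\varepsilon')$;*

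*(ii) for $t\in B(\bar t,\varepsilon')$, every $y\in\Psi(t)\cap B(\bar x,\varepsilon')$ minimizes $F(\cdot,t)$ on $B(\bar x,\varepsilon')$.*

*Proof.* Assume $\varepsilon\le1$ and put $\varepsilon'=\varepsilon/2$. Let $L$ be a Lipschitz constant of $f$ on $B((\bar x,\bar t),2\varepsilon)$, and take $\Lambda\ge\beta(L+c)$. Let $t,y$ be as in (ii), let $x\in B(\bar x,\varepsilon')$, and let $x'$ be a point of $M(t)$ nearest to $x$. Then $\|x-x'\|\le\|x-y\|\le\varepsilon$, and (2.1) gives

$$F(x,t)\ge f(x',t)+c\|x-x'\|\ge\varphi(t)=F(y,t).$$

This is (ii). For $(t,y)=(\bar t,\bar x)$ we have $x'\in B(\bar x,\varepsilon)$. The first inequality and (2.2) then yield

$$F(x,\bar t)-\varphi(\bar t)\ge c\operatorname{dist}^\kappa(x',\Psi(\bar t))+c\|x-x'\|^\kappa\ge2^{1-\kappa}c\operatorname{dist}^\kappa(x,\Psi(\bar t)).\qquad\square$$

## 3 Hölder Calmness outside a Small Set of Parameters

Fix $q\in(1/\kappa,1)$ and $u=u(q)$. With each $r\in(0,1)$ we associate

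$$\delta=r^{1/q},\qquad\sigma=r^\kappa/\delta,\qquad\tau=r^{(\kappa-1)/(s-1)}.$$

These numbers satisfy

$$\delta\le r\le\tau<1,\qquad\tau/r=\tau^s/r^\kappa,\qquad\sigma=\tau^{(s-1)(1-u)}.\tag{3.1}$$

Fix also $\Lambda$ in (2.3) and $c_0>0$. We call $(y,t)$ an *$r$-switch* if

$$\min_{B(y,r/4)}F(\cdot,t)\ge\min_{B(y,r)}F(\cdot,t)+c_0r^\kappa,\tag{3.2}$$

$$F(y,t')=\min_{B(y,2r)}F(\cdot,t')\quad\text{for some }t'\in B(t,\delta).\tag{3.3}$$

So no point close to $y$ is nearly optimal at $t$, although $y$ becomes locally optimal after a parameter change of size at most $\delta$. The next lemma shows that this happens only on a thin set of parameters.

**Lemma 2.** *Let $U\in C^s$, and let $z_0=(x_0,t_0)$ range over a bounded set. There are $C,r_0>0$ such that the following holds for $r\le r_0$. If $0<\rho\le1$ and*

$$\rho':=\max\{\tau,\rho\}^s/\sigma\le\rho,$$

*then the set of $t\in B(t_0,\rho)$ for which $(y,t)$ is an $r$-switch with some $y\in B(x_0,\tau)$ can be covered by at most $C(\rho/\rho')^{d-1}$ cubes of radius $\rho'$.*

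*Proof.* Put $R=\max\{\tau,\rho\}$ and $e=c_0r^\kappa/10$. Identify each polynomial map $Q:\mathbb R^{n+d}\to\mathbb R^p$ of degree at most $k$ with its coefficient vector in the basis $((z-z_0)/R)^\nu$, $|\nu|\le k$. Let $T_z$ be the Taylor polynomial of $U$ of degree $k$ at $z$.

For $z\in B(z_0,R)$, both $T_z$ and $T_{z_0}$ differ from $U$ by at most $CR^s$ on $B(z_0,R)$. By rescaling and equivalence of norms,

$$T_z\in\mathcal Q:=\{Q\mid\|Q-T_{z_0}\|\le C_0R^s\}$$

for some constant $C_0$. Since $H$ is locally Lipschitzian, there is $C_1>0$ with

$$|H\circ Q-H\circ Q'|\le C_1\|Q-Q'\|\quad\text{on }B(z_0,3R)\qquad\forall Q,Q'\in\mathcal Q.\tag{3.4}$$

Moreover, $|F-H\circ T_z|\le Cr^s\le e$ on $B(z,2r)$ if $r_0$ is small, because $s>\kappa$.

Let $A$ be the set of $t\in B(t_0,\rho)$ for which there are $y\in B(x_0,\tau)$ and $Q\in\mathcal Q$ such that

$$\min_{B(y,r/4)}H(Q(\cdot,t))\ge\min_{B(y,r)}H(Q(\cdot,t))+8e,\tag{3.5}$$

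$$H(Q(y,t'))\le\min_{B(y,2r)}H(Q(\cdot,t'))+2e\quad\text{for some }t'\in B(t,\delta).\tag{3.6}$$

The choice $Q=T_{(y,t)}$ shows that $A$ contains the set to be covered.

Regard $z_0,\tau,\rho,r,\delta,e$, the radius $C_0R^s$ and the coefficients of $T_{z_0}$ as independent indices. The sets $A$ then belong to one semialgebraic family. By (S1), we can choose $y(t)$ and $Q(t)$ for $t\in A$ semialgebraically in $t$ and these indices. Define

$$\Phi(t):=\Big(\frac{4(y(t)-x_0)}{r},\ \frac{C_1(Q(t)-T_{z_0})}{e}\Big).$$

By (3.1), we have $\rho'/\delta=R^s/r^\kappa\ge\tau/r\ge1$. Hence $\|\Phi(t)\|\le C\rho'/\delta$.

Take $t\in A$, put $(y,Q)=(y(t),Q(t))$, and let $t'$ be as in (3.6). We claim that

$$t'\notin A\quad\text{or}\quad\|\Phi(t)-\Phi(t')\|>1.\tag{3.7}$$

Otherwise, $(y',Q')=(y(t'),Q(t'))$ satisfies $\|y-y'\|\le r/4$ and $C_1\|Q-Q'\|\le e$. Applying (3.5) at $t'$ and then (3.4), we get

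$$H(Q'(y,t'))\ge\min_{B(y',r)}H(Q'(\cdot,t'))+8e\ge\min_{B(y,2r)}H(Q(\cdot,t'))+7e.$$

By (3.4) and (3.6), however, the left-hand side exceeds the last minimum by at most $3e$. This proves (3.7).

Consequently, the segment $[t,t']$ meets the boundary of $A$ or of one of the sets

$$\{\theta\in A\mid\Phi_i(\theta)\ge j\},\qquad j\in\mathbb Z,\quad|j|\le C\rho'/\delta,$$

where $\Phi_i$ is a component of $\Phi$. Thus $A$ lies in the $\delta$-neighborhoods of at most $C\rho'/\delta$ boundaries of sets from fixed semialgebraic families. By (S2), $\operatorname{vol}A\le C\rho'\rho^{d-1}$.

Applying (S2) once more, with $\rho'$ in place of $\delta$, gives $\operatorname{vol}(A+\rho'\mathbb B)\le C\rho'\rho^{d-1}$. A maximal $\rho'$-separated subset of $A$ therefore has at most $C(\rho/\rho')^{d-1}$ points. The cubes of radius $\rho'$ around them cover $A$. $\square$

**Theorem 1.** *Consider (1.1) with $U\in C^s$ and $1<\kappa<s$. Then $\dim E_q\le D(q)$ for every $q\in(1/\kappa,1)$.*

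*Proof.* We first pass to switches. Suppose that $\Psi$ is not $q$-order calm at a $\kappa$-regular point $(\bar t,\bar x)$. Then there are $t_i\to\bar t$ and $y_i\to\bar x$ with

$$y_i\in\Psi(t_i),\qquad\operatorname{dist}(y_i,\Psi(\bar t))>\|t_i-\bar t\|^q.$$

Choose integer powers $r_i$ of $2$ with $r_i/2<\operatorname{dist}(y_i,\Psi(\bar t))\le r_i$. Then $r_i\to0$ and $\|t_i-\bar t\|\le r_i^{1/q}$. The cube $B(y_i,r_i)$ meets $\Psi(\bar t)$, whereas every point of $B(y_i,r_i/4)$ has distance at least $r_i/4$ from it. By Lemma 1, $(y_i,\bar t)$ is an $r_i$-switch for large $i$, provided $c_0\le4^{-\kappa}c'$.

Countably many choices of $\Lambda$, $c_0$ and a cube $W\subset\mathbb R^{n+d}$ suffice for all such points. Fix one choice, and let $\Sigma_r$ be the set of $t$ for which some $(y,t)\in W$ is an $r$-switch. It remains to prove

$$\dim\,\limsup_{i\to\infty}\Sigma_{2^{-i}}\le D(q).\tag{3.8}$$

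Fix $\eta\in(0,su)$ and define

$$\ell:=\tau^s/\sigma=\tau^{1+(s-1)u},\qquad\rho_j:=\max\{\ell,\ \tau^{1-u+\eta s^j}\},\quad j\ge0.$$

By (3.1) and $\ell\le\tau$,

$$\rho_{j+1}=\max\{\tau,\rho_j\}^s/\sigma\le\rho_j.$$

Further, $\rho_0=\tau^{1-u+\eta}$, and $\rho_j=\ell$ as soon as $\eta s^j\ge su$. The first such index $j_0$ does not depend on $r$.

Cover $W$ by at most $C\tau^{-n}\rho_0^{-d}$ products $B(x_0,\tau)\times B(t_0,\rho_0)$. In each product, apply Lemma 2 successively with $\rho=\rho_0,\dots,\rho_{j_0-1}$, keeping $B(x_0,\tau)$ fixed. For small $r$, this covers $\Sigma_r$ by cubes of radius $\ell$, and their number is at most

$$C^{j_0+1}\tau^{-n}\rho_0^{-d}(\rho_0/\ell)^{d-1}=C^{j_0+1}\,\tau^{-(n+1-u+\eta)}\,\ell^{1-d}.$$

Let $\gamma>(n+1-u+\eta)/(1+(s-1)u)$. The sum of the $(d-1+\gamma)$-th powers of the radii is then bounded by a constant times a positive power of $r$. It is summable over $r=2^{-i}$, so the upper limit in (3.8) has zero $(d-1+\gamma)$-dimensional Hausdorff measure. Letting $\eta\downarrow0$ and using the trivial bound $d$, we obtain (3.8). $\square$

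**Corollary 1.** *Consider (1.1).*

*(i) Let $U\in C^s$ and $s>\kappa$. For almost every $\bar t$, the mapping $\Psi$ is calm of every order $q<q^*$ at all $\kappa$-regular points $(\bar t,\bar x)$.*

*(ii) Let $U\in C^\infty$. There is a set $E$ with $\dim E\le d-1$ such that, for $\bar t\notin E$, the mapping $\Psi$ is calm of every order $q<1$ at all points $(\bar t,\bar x)$ that are $\kappa$-regular for some $\kappa$.*

*Proof.* For $q<q^*$, the set $E_q$ is empty if $q\le1/\kappa$, and otherwise it is a null set by (1.4). Taking the union over rational $q$ gives (i). For (ii), note that $D(q)\to d-1$ as $s\to\infty$ with $\kappa,q$ fixed. Since $\kappa$-regularity persists when $\kappa$ increases, we may take the union over integers $\kappa$ and rationals $q$. $\square$

For solution sets of systems, no constraint qualification is needed.

**Corollary 2.** *Let $S(t)=\{x\mid U(x,t)\in K\}$ with $K$ closed and semialgebraic, $U\in C^s$ and $s>\kappa$, and let $1/\kappa<q<1$. For all $\bar t$ outside a set of dimension at most $D(q)$, the mapping $S$ is $q$-order calm at each $(\bar t,\bar x)\in\operatorname{gph}S$ for which*

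$$\operatorname{dist}^\kappa(x,S(\bar t))\le\beta\operatorname{dist}(U(x,\bar t),K)$$

*holds with some $\beta$ and all $x$ near $\bar x$.*

*Proof.* Apply Theorem 1 to the unconstrained minimization of $\operatorname{dist}(U(x,t),K)$. The points in question are $\kappa$-regular, $S(\bar t)=\Psi(\bar t)$, and $S(t)\subset\Psi(t)$ for all $t$. $\square$

**Remark 1.** In Theorem 1, condition (2.1) cannot be weakened to the assumptions on $M$ in [11], nor replaced by the Aubin property. Let $\xi:\mathbb R\to\mathbb R$ be a bounded Weierstrass function with $|\xi(t)-\xi(t')|^\kappa\le|t-t'|$ that is nowhere Hölder of an order above $1/\kappa$ [8]. Put

$$g(x,t)=\sup_{t'}\big(|x-\xi(t')|^\kappa-|t-t'|\big),\qquad M(t)=\{(x,z)\mid z\ge g(x,t)\}.$$

The function $g$ is continuous and is $1$-Lipschitz in $t$, so $M$ has the Aubin property. Also, $g(\xi(t),t)=0$ and $g(x,t)\ge|x-\xi(t)|^\kappa$. Minimizing $z$ over $M(t)$ therefore gives $\Psi(t)=\{(\xi(t),0)\}$, and (2.2) holds for all $t$. Being closed, $\operatorname{gph}M$ is the zero set of a $C^\infty$ function. Thus the problem has the form (1.1) with $U\in C^\infty$, but $\Psi$ is nowhere calm of an order above $1/\kappa$. $\diamond$

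## 4 Problems that Attain the Bound

We construct minimizing sets with thin holes that move rapidly during short parameter intervals. A function of Whitney type assigns different intervals to different holes. The following lemma does this at one scale, with $d=1$.

**Lemma 3.** *Fix a cube $W\subset\mathbb R^n$ and real numbers $u\in(0,1)$, $m\in(0,n)$. For all large $N\in\mathbb N$ there are $C^\infty$ functions $v(x)$ and $w(x,t)$ vanishing for $x\notin W$, numbers $r,\delta,\rho>0$, and a closed set $G\subset\mathbb R$ with the following properties.*

*(i) As $N\to\infty$, the quantities $\|v\|_s,\|w\|_s,r,\rho$ tend to zero, and $\log\delta/\log r\to1+(\kappa-1)u$.*

*(ii) For all $x\in W$ and $t\in\mathbb R$ there is $x'\in W$ with $|w(x',t)|\ge v(x')$ and*
$$\|x-x'\|^\kappa\le2^\kappa\max\{0,\,v(x)-|w(x,t)|\}.$$

*(iii) For each $t\in G$ there is a cube $B(\hat x,r/2)\subset W$ on which $v-|w(\cdot,t)|\ge r^\kappa/2$, and whose center satisfies $w(\hat x,t+\delta)\ge v(\hat x)$.*

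*(iv) If $su\le m$, then $G=\mathbb R$. If $su>m$, then $G$ is a $\rho$-periodic union of intervals, finitely many per period. In that case the multiple $\omega$ of its indicator function that has mean value one satisfies*
$$\int_I\omega\le2^{n+1}|I|^\gamma,\qquad\gamma=\gamma(u,m):=\frac{m+1-u}{1+(s-1)u}<1,$$
*for all intervals $I$ of length $|I|\le1$.*

*Proof.* Constants may depend on $W,u,m$, but not on $N$. Let $W$ have radius $2\lambda$, and put

$$a=2^{-n/m}<\tfrac12,\qquad\tau=a^N,\qquad\rho=\tau^{1-u},\qquad\ell=\rho(\tau/\rho)^s=\tau^{1+(s-1)u},$$

$$\Delta_i=\rho\min\{a^{im},\ (a^i/\rho)^s\},\qquad0\le i\le N.$$

The cube of level $0$ is concentric with $W$ and has radius $\lambda$. Given a cube of level $i$, split it into $2^n$ congruent parts. The cubes of radius $\lambda a^{i+1}$ concentric with these parts have level $i+1$, and we number them by digits $\iota(Z)\in\{0,\dots,2^n-1\}$.

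By translating and dilating one $C^\infty$ function, choose $\psi_Z$ equal to $1$ on $Z$ and supported in the interior of the corresponding part. Let $\psi_0\in C^\infty$ equal $1$ on the cube of level $0$ and vanish outside $W$. Writing $\mathcal Z_i$ for the cubes of level $i$ and $x^Z$ for the center of $Z$, define

$$\vartheta(x)=\sum_{i=1}^N\Delta_i\sum_{Z\in\mathcal Z_i}\iota(Z)\psi_Z(x)+\ell\sum_{Z\in\mathcal Z_N}\Big(\frac12+\frac{x_1-x_1^Z}{\lambda\tau}\Big)\psi_Z(x),$$

$$w(x,t)=A\,\psi_0(x)\sin\frac{2\pi(t-\vartheta(x))}{\rho},\qquad A=\rho^sN^{-k-2}.$$

On a cube $Z\in\mathcal Z_N$, the function $\vartheta$ is affine and depends only on $x_1$. There we have

$$\partial_{x_1}w=-g\cos\frac{2\pi(t-\vartheta(x))}{\rho},\qquad g:=\frac{2\pi A\ell}{\rho\lambda\tau}=\frac{2\pi}{\lambda}N^{-k-2}\tau^{s-1}.\tag{4.1}$$

Finally, set

$$r=g^{1/(\kappa-1)},\qquad\delta=\frac{\rho r^\kappa}{4A}=\frac{\pi}{2\lambda}\,r\,\tau^{(s-1)u},\qquad v(x)=r^\kappa\sum_{Z\in\mathcal Z_N}\chi\Big(\frac{x-x^Z}{\lambda\tau}\Big).$$

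Here $\chi$ is $C^\infty$, takes values in $[0,1]$, equals $1$ on $\frac23\mathbb B$ and vanishes outside $\frac34\mathbb B$. Since $s>\kappa$, we have $r/\tau\to0$. With $r^\kappa=gr$, this gives $r^\kappa/\tau^s\to0$ and $r^\kappa/A\to0$.

*(i)* We have $\|v\|_s\le Cr^\kappa\tau^{-s}\to0$. The function $x\mapsto\vartheta(\rho x)/\rho$ is a sum of $N+1$ terms, one for each level and one for the last sum in $\vartheta$. With $\zeta=a^i/\rho$, a term of level $i$ has derivatives of order $j\le k+1$ bounded by $C\min\{1,\zeta^s\}\zeta^{-j}$. By interpolation, its $C^s$ norm is at most $C$.

The chain rule now bounds the $C^s$ norm of $(x,t)\mapsto\sin 2\pi(t-\vartheta(\rho x)/\rho)$ by $CN^{k+1}$. Scaling back gives $\|w\|_s\le CA\rho^{-s}N^{k+1}=C/N$. The remaining assertions follow from $\log r/\log\tau\to(s-1)/(\kappa-1)$.

*(ii)* If $e:=v(x)-|w(x,t)|\le0$, take $x'=x$. Otherwise $0<e\le r^\kappa$, and $x$ lies in some $Z\in\mathcal Z_N$. Move from $x$ parallel to the first axis, in a direction in which $|w(\cdot,t)|$ increases. As long as $v>|w|$, we remain in $Z$ and have $|w|<r^\kappa\le A/2$. By (4.1), $|w|$ then increases at rate at least $3g/4$, while $v$ changes at rate at most $Cr^\kappa/\tau\le g/4$. We therefore reach a point $x'$ with $v=|w|$ within distance $2e/g\le2r$. Hence

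$$\|x-x'\|^\kappa\le(2e/g)(2r)^{\kappa-1}=2^\kappa e.$$

*(iii)* By *intervals of level $i$* we mean the intervals

$$j\rho+\iota_1\Delta_1+\dots+\iota_i\Delta_i+[0,\Delta_i],\qquad j\in\mathbb Z,\quad\iota_1,\dots,\iota_i\in\{0,\dots,2^n-1\}.$$

Let $G$ be the union of the closed intervals of length $\ell$ that have the same left endpoints as those of level $N$. If $t\in G$, then $t-\vartheta(\hat x)\in\rho\mathbb Z$ for some $Z\in\mathcal Z_N$ and $\hat x\in B(x^Z,\lambda\tau/2)$. On $B(\hat x,r/2)$ we have $v=r^\kappa$ and $|w(\cdot,t)|\le gr/2=r^\kappa/2$. Since $\delta\le\rho/4$, also

$$w(\hat x,t+\delta)=A\sin(2\pi\delta/\rho)\ge4A\delta/\rho=r^\kappa.$$

*(iv)* Let $su\le m$. The inequality $a^{im}\le(a^i/\rho)^s$ holds for $i=0$ and $i=N$. It then holds in between, because the logarithms of both sides are affine in $i$. Thus $\Delta_i=\rho2^{-ni}$ and $\ell\ge\Delta_N$, which gives $G=\mathbb R$.

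Let $su>m$. Now $\Delta_0=\rho$, $\Delta_N=\ell$ and $\Delta_{i+1}\le2^{-n}\Delta_i$. So the intervals are nested, those of one level do not overlap, and each interval of level $i$ has $\omega$-mass $\rho a^{im}$. We claim that

$$\rho a^{im}\le\Delta_i^\gamma.\tag{4.2}$$

Indeed, $\rho a^{im}\le(\rho a^{im})^\gamma$ since $\gamma<1$. The inequality $\rho a^{im}\le(\rho(a^i/\rho)^s)^\gamma$ holds for $i=0$ and is an equality for $i=N$, so it too holds for all $i$.

If $\Delta_i\le|I|<\Delta_{i-1}$, then $I$ overlaps at most two intervals of level $i-1$. By (4.2), its mass is at most $2^{n+1}|I|^\gamma$. If $|I|<\ell$, its mass is at most $|I|\ell^{\gamma-1}\le|I|^\gamma$. If $\rho\le|I|\le1$, it is at most $2|I|$. $\square$

**Theorem 2.** *Let $n,d\ge1$ and $1<\kappa<s$, and define $D(q)$, $q^*$ by (1.3), (1.4). There are $C^s$ functions $v:\mathbb R^n\to\mathbb R$ and $w:\mathbb R^n\times\mathbb R^d\to\mathbb R$ with the following properties.*

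*(i) For the unconstrained problem*
$$\max\{0,\ v(x)-|w(x,t)|\}\to\min_x,\tag{4.3}$$
*every point of $\operatorname{gph}\Psi$ is $\kappa$-regular. For all $q\in(1/\kappa,1)$ one has $\dim E_q=D(q)$, and $E_q=\mathbb R^d$ if also $q>q^*$.*

*(ii) If $\kappa$ is an integer, the nonlinear program in $n+2$ variables*
$$z\to\min_{x,y,z}\quad\text{s.t.}\quad z\ge0,\quad z\ge v(x)-w(x,t)-y^\kappa\tag{4.4}$$
*satisfies MFCQ everywhere, and every point of $\operatorname{gph}\Psi$ is $\kappa$-regular. For all $q\in(1/\kappa,1)$ one has $\dim E_q\ge D(q)$, and $E_q=\mathbb R^d$ if also $q>q^*$.*

*Proof.* It suffices to prove the lower bounds for $d=1$. For larger $d$, let $w$ depend on $t$ only through $t_1$ and use $\dim(E\times\mathbb R^{d-1})\ge\dim E+d-1$ [5, Ch. 7]. The upper bound in (i) is Theorem 1.

By a *type* we mean a rational pair $(u,m)\in(0,1)\times(0,n)$, supplemented by a rational $\gamma'\in(0,\gamma(u,m))$ if $su>m$. Choose pairwise disjoint cubes $W_b\not\ni0$, $b\in\mathbb N$, shrinking to the origin. Assign a type to each $b$ so that every type occurs infinitely often. Apply Lemma 3 to $W_1,W_2,\dots$ in turn, with the assigned $(u,m)$ and with $N_b$ so large that

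$$\|v_b\|_s+\|w_b\|_s\le2^{-b},\qquad r_b\le1/b,\qquad\delta_b\le r_b^{\,1+(\kappa-1)u-1/b}.\tag{4.5}$$

For a given type, let $\Gamma$ be the intersection of the sets $G_b$ of that type. If $su\le m$, then $\Gamma=\mathbb R$. If $su>m$, we enlarge the $N_b$ as they are chosen to achieve

$$\dim\Gamma\ge\gamma'.\tag{4.6}$$

This is a standard mass distribution argument. Let $\omega_1,\omega_2,\dots$ be the successive densities of this type from Lemma 3(iv). Let $\Omega_0$ be the indicator function of $[0,1]$, and put $\Omega_j=\Omega_{j-1}\omega_j$. Given the step function $\Omega_{j-1}$, choose $\varepsilon_j\in(0,1)$ with

$$2^{n+1}\varepsilon_j^{\gamma-\gamma'}\sup\Omega_{j-1}\le1.$$

Then $\int_I\Omega_j\le|I|^{\gamma'}$ whenever $|I|\le\varepsilon_j$. Since $\omega_j$ has mean one and arbitrarily small period, we can also arrange

$$\Big|\int_I(\Omega_j-\Omega_{j-1})\Big|\le4^{-j}\varepsilon_j^{\gamma'}\quad\text{for all intervals }I.$$

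By induction, $\int_I\Omega_j\le(1+\sum_{i=1}^j4^{-i})|I|^{\gamma'}$ for all $I$, and $\int\Omega_j\ge2/3$. A weak limit point $\mu$ of the measures $\Omega_j\,dt$ is therefore nonzero and satisfies $\mu(I)\le2|I|^{\gamma'}$. It is supported on $\Gamma$, as the $G_b$ are closed. The mass distribution principle [5, Ch. 4] gives (4.6).

Now put $v=\sum_bv_b$ and $w=\sum_bw_b$. These functions are $C^s$ by (4.5).

*(i)* The optimal value of (4.3) is zero, and $\Psi(t)=\{x\mid|w(x,t)|\ge v(x)\}$ contains the origin. Lemma 3(ii) gives (2.2) everywhere with $c=2^{-\kappa}$, and (2.1) is trivial.

Fix $q\in(1/\kappa,1)$, a type with $u>u(q)$, and $\bar t\in\Gamma$. For each $b$ of this type, Lemma 3(iii) supplies $\hat x_b\in W_b$ with

$$\hat x_b\in\Psi(\bar t+\delta_b),\qquad\operatorname{dist}(\hat x_b,\Psi(\bar t))\ge r_b/2.\tag{4.7}$$

Here $\hat x_b\to0$ and $\delta_b\to0$. Since $q(1+(\kappa-1)u)>1$, (4.5) implies $r_b/\delta_b^q\to\infty$. Hence $\Psi$ is not $q$-order calm at $(\bar t,0)$, and so $\Gamma\subset E_q$.

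If $q>q^*$, then $su(q)<n$, and we can choose the type with $su\le m$. This gives $E_q=\mathbb R$. Otherwise $su>m$ for all types with $u>u(q)$. Letting $u\downarrow u(q)$, $m\uparrow n$ and $\gamma(u,m)-\gamma'\downarrow0$ in (4.6), we obtain $\dim E_q\ge D(q)$.

*(ii)* The $z$-direction verifies MFCQ, and

$$\Psi(t)=\{(x,y,0)\mid y^\kappa\ge v(x)-w(x,t)\}.$$

If $(x,y,z)$ is feasible, a change of $y$ by at most $2z^{1/\kappa}$ increases $y^\kappa$ by $z$. For $z\le1$, the distance from $(x,y,z)$ to $\Psi(t)$ is thus at most $2z^{1/\kappa}$, which proves (2.2).

By Lemma 3(iii), $(\hat x_b,0,0)\in\Psi(\bar t+\delta_b)$. Every $(x,y,0)\in\Psi(\bar t)$ with $x\in B(\hat x_b,r_b/2)$ satisfies $y^\kappa\ge r_b^\kappa/2$, and so $|y|\ge r_b/2$. Thus (4.7) holds for $(\hat x_b,0,0)$, and the proof ends as in (i). $\square$

Corollary 1(ii) might suggest that $C^\infty$ data give proper calmness almost everywhere. They do not.

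**Example 1.** Let $\psi\in C^\infty(\mathbb R)$ have support in $(-1,1)$, with $\psi(\xi)=\xi$ near $0$. For $j\ge1$ and $x,t\in\mathbb R$, put

$$c_j(t)=4^{-j}\big(4+\sin(32^{\lfloor j/2\rfloor}t+j\pi/2)\big),\qquad w(x,t)=\sum_ja_j\,\psi\big(4^j(x-c_j(t))\big).$$

The summands are supported in the disjoint strips $2<4^jx<6$. Choose $a_j>0$ so small that the series converges uniformly with all derivatives. The $C^\infty$ program

$$z\to\min_{x,y,z}\quad\text{s.t.}\quad z\ge0,\quad z\ge w(x,t)-y^2$$

satisfies MFCQ and quadratic growth, as in Theorem 2(ii). We show that $\Psi$ is not calm at $(\bar t,0)$ for any $\bar t\in\mathbb R$.

Near $(c_j(\bar t),0,0)$, the set $\Psi(\bar t)$ is given by $z=0$ and $4^ja_j(x-c_j(\bar t))\le y^2$. Suppose $c_j'(\bar t)\ne0$, and let $t\to\bar t$ from the side on which $e:=c_j(t)-c_j(\bar t)>0$. The point $(c_j(t),0,0)$ lies in $\Psi(t)$, and its distance from $\Psi(\bar t)$ is at least $e/2$ for small $e$. Since $c_j(\bar t)\to0$, a calmness constant at $(\bar t,0)$ would be at least $|c_j'(\bar t)|/2$ for all large $j$. This is impossible, because

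$$c_{2i}'(\bar t)^2+16\,c_{2i+1}'(\bar t)^2=4^i.\qquad\diamond$$

In contrast, quadratic growth and the linear independence constraint qualification imply proper calmness [10, Thm. 3.3].

**Remark 2.** Theorems 1 and 2 determine the worst case in the class (1.1). In the subclass of nonlinear programs satisfying MFCQ, with $n\ge3$ variables and integer $\kappa$, they only place it between the values of (1.3) for $n-2$ and for $n$. We have not decided whether $E_{q^*}$ must be a null set when $s>n$, and the range $s\le\kappa$ is not covered. $\diamond$
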